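# Logarithmic Regret Independent of the Array Size for Power Control in Time-Varying Multi-Carrier MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online power control problem of Stiakogiannakis, Mertikopoulos and Touati. A transmitter with $M$ antennas and $K$ subcarriers pays for radiated power and earns an $L$-Lipschitz concave function of its rate, while channels and requirements change arbitrarily. Their matrix exponential learning policy has regret of order $\sqrt{T\log(1+KM)}$. Methods for exp-concave losses achieve $\log T$, but with a factor of at least $M^2$. We show that the cost of power removes this factor. Let $\gamma/L$ bound the total channel gain on each subcarrier, let $N$ be the number of receive antennas, and put $m=\min\{M,\gamma\}$ and $r=\min\{N,\lfloor m\rfloor\}$. We give a policy with regret at most $\frac12LKrm^2(\log T+3\log\gamma+6)$. For $\gamma\ge2$, the coefficient of $\log T$ is optimal up to a universal factor. For single-antenna receivers it is optimal up to a factor $1+O(1/m)$. A second policy runs in polynomial time, uses only gradient feedback, and also has logarithmic regret uniformly in $M$.

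## I. Introduction

A multi-antenna transmitter must decide how much power to radiate and in which directions. When the medium is static or ergodic, this decision has a fixed optimum, and distributed methods for finding it go back to work such as [2]. When channels, interference and rate requirements obey no statistical law, a policy is judged by its *regret*: its excess loss over the best fixed transmit profile in hindsight.

Stiakogiannakis, Mertikopoulos and Touati [1] formulated the power/throughput trade-off of MIMO–OFDMA systems in these terms. Their main theorem shows that matrix exponential learning (MXL), suitably tuned, guarantees
$$
\operatorname{Reg}(T)\le PV\sqrt{2\log(1+KM)}\,\big(\sqrt T+\tfrac14\big),\tag{1}
$$
where $P$ is the power budget and $V$ bounds the spectral norm of the loss gradients. Related results cover rate maximization [3] and energy efficiency [4]. The attraction of (1) is that it barely depends on the number of antennas.

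Curved losses allow a better dependence on $T$. Exponential weights gives $O(\log T)$ regret for portfolio selection [5] and for exp-concave losses in general [6]. For logarithmic losses on $M\times M$ density matrices it gives $O(M^2\log T)$ [7]. The volumetric-barrier method of [8] attains the same order in polynomial time [9], and in that problem the factor $M^2$ is necessary [10], [11]. Recently, Asadollahi and Ostrovskii [12] treated log-determinant losses on the simplex, where both their upper and lower bounds carry a further rank factor. Applied to power control, these techniques multiply $\log T$ by at least the dimension $KM^2$ of the problem. Curvature of the feasible set can give dimension-free logarithmic regret [13], but it requires a nondegeneracy condition on the losses. We know of no published guarantee for arbitrary channels that is both logarithmic in $T$ and bounded in $M$.

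### Summary of results and paper outline

We obtain such a guarantee, with the optimal coefficient up to a universal factor. Because power has a price, the best profile in hindsight uses at most $\gamma$ spatial directions per subcarrier. The difficulty is that these directions are unknown and may rotate through the whole array, so the transmitter must hedge over all of them without wasting power on each.

- *Upper bound.* Theorem 1 gives regret $\frac12LKrm^2(\log T+3\log\gamma+6)$. Once $M$ and $N$ exceed $\gamma$, this bound depends on neither of them. It never depends on $P$.
- *Computation.* Theorem 2 gives regret $O(LK\min\{M,N\}\gamma^2\log T)$ in polynomial time. It needs only the feedback and the hypotheses of [1].
- *Optimality.* Theorem 3 matches Theorem 1 in every parameter as $T\to\infty$. It also shows that the constant $\frac12$ is sharp for $N=1$ and large $m$.

Section II describes the model, Section III presents the two policies, and Section IV gives the lower bounds. All proofs are in the Appendix.

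## II. System Model and Problem Formulation

We use the model of [1]. Let $H_{n,k}\in\mathbb C^{N\times M}$ be the effective channel on subcarrier $k$ at epoch $n$, with noise and interference absorbed. The transmitter's profile lies in
$$
\mathcal X=\{Q=\operatorname{diag}(Q_1,\dots,Q_K):\ Q_k\succeq0,\ \operatorname{tr}Q\le P\}.
$$
Its rate is $R_n(Q)=\sum_kR_{n,k}(Q_k)$, where $R_{n,k}(Q_k)=\log\det(I+H_{n,k}Q_kH_{n,k}^\dagger)$. Its loss and regret are
$$
\ell_n(Q)=\operatorname{tr}Q-\phi_n(R_n(Q)),\qquad
\operatorname{Reg}(T)=\max_{Q\in\mathcal X}\sum_{n=1}^T\big[\ell_n(Q(n))-\ell_n(Q)\big].\tag{2}
$$
The profile $Q(n)$ is chosen before $H_{n,k}$ and $\phi_n$ are revealed. These may depend on $Q(1),\dots,Q(n)$, subject to two conditions with known constants:

- **(A1)** Each $\phi_n$ is concave, nondecreasing and $L$-Lipschitz.
- **(A2)** $L\|H_{n,k}\|_F^2\le\gamma$ for all $n$ and $k$.

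Condition (A2) quantifies the bounded-channel assumption of [1]. If $\gamma\le1$, then $LR_n(Q)\le\operatorname{tr}Q$ and silence has zero regret. We therefore assume $\gamma>1$.

The gradient of $R_{n,k}$ is $G_{n,k}(Q_k)=H_{n,k}^\dagger(I+H_{n,k}Q_kH_{n,k}^\dagger)^{-1}H_{n,k}$. It satisfies
$$
G_{n,k}\succeq0,\qquad L\operatorname{tr}G_{n,k}\le\gamma,\qquad \operatorname{tr}(G_{n,k}Q_k)\le\min\{N,\operatorname{rank}Q_k\}.\tag{3}
$$
Let $\lambda_n\in[0,L]$ be the right derivative of $\phi_n$ at $R_n(Q(n))$, and put $A_{n,k}=\lambda_nG_{n,k}(Q_k(n))$. The gradient used by MXL is $V(n)=I-\operatorname{diag}(A_{n,1},\dots,A_{n,K})$. Concavity of $\phi_n$ gives
$$
\ell_n(Q(n))-\ell_n(Q)\le\operatorname{tr}Q(n)-\operatorname{tr}Q+\lambda_n\big[R_n(Q)-R_n(Q(n))\big].\tag{4}
$$
Finally, define the effective numbers of antennas and streams by
$$
m=\min\{M,\gamma\},\qquad r=\min\{N,\lfloor m\rfloor\}.
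$$

## III. Adaptive Power Control with Logarithmic Regret

### A. Learning with channel feedback

The first policy averages low-rank profiles $WW^\dagger$ under a Gaussian prior. Put $\kappa=Lr$, $\bar P=\min\{P,K\kappa\}$ and $U_{n,k}=\sum_{s\le n}\lambda_sR_{s,k}$. Let $\nu_{j,\tau}$ be the law of an $M\times j$ matrix with independent $\mathcal{CN}(0,\kappa/\tau)$ entries, with $WW^\dagger=0$ when $j=0$. Define
$$
Z_{n,k}(\tau)=\sum_{j=0}^{\lfloor m\rfloor}\tau^{-jm}\int e^{U_{n,k}(WW^\dagger)/\kappa}\,d\nu_{j,\tau}(W),\qquad
\Phi_n(\tau)=\kappa\sum_k\log Z_{n,k}(\tau).\tag{5}
$$
Dividing by $Z_{n,k}(\tau)$ turns the sum in (5) into a probability law on pairs $(j,W)$. With expectations taken under this law, set
$$
\bar Q_{n,k}(\tau)=\mathbb E[WW^\dagger],\qquad \varepsilon_{n,k}(\tau)=\kappa\,\mathbb E[j]/\tau.
$$

> **Algorithm 1 (centered Gaussian learning).** At epoch $n$:
> 1. Let $\tau_n$ be the least $\tau\ge n$ such that $-\Phi_{n-1}'(\tau)\le\bar P$.
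> 2. If $M>\gamma$, transmit $Q_k(n)=\bar Q_{n-1,k}(\tau_n)-\varepsilon_{n-1,k}(\tau_n)I$. Otherwise, transmit $Q_k(n)=\bar Q_{n-1,k}(\tau_n)$.
> 3. Observe $\lambda_n$ and the channels $H_{n,k}$.

Our main result is the following.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 is well defined and $Q(n)\in\mathcal X$ for all $n$. For every $T\ge1$ and every evolution of the system,*
$$
\operatorname{Reg}(T)\le\tfrac12\,LKr\,m^2\,\big(\log T+3\log\gamma+6\big).\tag{6}
$$

*Proof.* See Appendix A.

*Remark 1.* The averaging is the exponential weights method of [5], [6], and tempering it by the rank is as in [12]. As in composite online learning [14], the known power cost is charged in advance. The new step is the subtraction of $\varepsilon I$, an instance of the Wick ordering of Gaussian analysis [15]. The plain average radiates at least $\varepsilon$ in each of the $M$ directions. Removing this floor saves power $M\varepsilon$ and costs at most $\gamma\varepsilon$ in utility. The result stays positive semidefinite because the rate is a plurisubharmonic function of $W$.

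*Remark 2.* Regret is subadditive over consecutive intervals. One can therefore run MXL for as long as (1) is the smaller guarantee and then start Algorithm 1. This attains the minimum of (1) and (6) up to a universal factor.

*Remark 3.* The comparison across array sizes holds the total channel gain fixed. If the gain grows with $M$, then so does $\gamma$, as does the constant $V$ in (1).

### B. Learning in polynomial time from gradient feedback

We do not know how to evaluate the integrals (5) efficiently. The second policy avoids them and uses only the matrices $V(n)$.

Choose the unit of power so that $2L\min\{M,N\}=1$. That is, divide $Q$, $P$ and $\phi_n$ by $2L\min\{M,N\}$ and multiply the channels by the square root of this number. The matrices $A_{n,k}$ do not change.

Let $\beta=256\gamma$. Fix a subcarrier and suppress its index. For $\tau>0$ and $Q\succeq0$, put
$$
\varepsilon=\beta/\tau,\qquad X=Q+\varepsilon I,\qquad y_s(Q)=1+\operatorname{tr}\big[A_s(Q-Q(s))\big],\qquad B_s=\frac{X^{1/2}A_sX^{1/2}}{y_s(Q)}.
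$$
Then define
$$
\begin{aligned}
\mathcal V_{n,\tau}(Q)&=\tfrac12\log\det\Big(I_n+\beta^{-1}\big[\operatorname{tr}(B_sB_{s'})\big]_{s,s'\le n}\Big),\\
F_{n,\tau}(Q)&=\tau\operatorname{tr}Q-\sum_{s\le n}\log y_s(Q)-\beta\log\det(I+Q/\varepsilon)+8\,\mathcal V_{n,\tau}(Q).
\end{aligned}\tag{7}
$$
For $Q\in\mathcal X$, let $\mathbf F_{n,\tau}(Q)$ be the sum of the functions (7) over the subcarriers.

> **Algorithm 2.** At epoch $n$, put $\tau_n=n+2\beta\gamma$. Transmit any $Q(n)\in\mathcal X$ such that
> $$\big\langle\nabla\mathbf F_{n-1,\tau_n}(Q(n)),\,Q(n)-Q'\big\rangle\le\frac1{Mn}\quad\text{for all }Q'\in\mathcal X.\tag{8}$$

**Theorem 2.** *Assume (A1), and assume that $\operatorname{tr}A_{n,k}\le\gamma$ for all $n,k$, as is the case under (A2). In the original units, Algorithm 2 guarantees*
$$
\operatorname{Reg}(T)\le5000\,LK\min\{M,N\}\,\gamma^2\,(1+\log T)\qquad\text{for all }T\ge1.\tag{9}
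$$
*Epoch $n$ takes a number of arithmetic operations, logarithms and eigendecompositions that is polynomial in $K$, $M$, $n$, $\gamma$ and $P/L$.*

*Proof.* See Appendix B.

*Remark 4.* The hypothesis $\|V(n)\|\le V$ of [1] gives $\operatorname{tr}A_{n,k}\le N(1+V)$. Under that hypothesis, (9) replaces (1) by $O\big(LKN^3(1+V)^2(1+\log T)\big)$, with no dependence on $M$ or $P$. When $N\le\gamma\le M$, the coefficient of $\log T$ in (9) has the same order as in (6).

*Remark 5.* The shifted log-determinant regularizer appears in [16], and the use of a volumetric term comes from [8], [9]. Here the shift decreases with time, and the volumetric term is normalized so that unused directions do not contribute to it. We do not show that (7) is convex. The proof shows instead that its approximate stationary points are approximate global minimizers.

## IV. Minimax Lower Bounds

Let $\operatorname{Reg}^*(T)$ be the least worst-case expected regret under (A1) and (A2). We allow randomized policies that know $T$ and observe all past channels and utilities. Let $\underline C$ and $\overline C$ be the lower and upper limits of $\operatorname{Reg}^*(T)/\log T$ as $T\to\infty$.

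**Theorem 3.** *For every $\gamma\ge2$ and $P>0$,*
$$
\tfrac1{1200}LKrm^2\le\underline C\le\overline C\le\tfrac12LKrm^2.\tag{10}
$$
*Moreover, $\underline C\ge\frac12LK(d^2-d/\gamma)$, where $d=\min\{M,\lceil\gamma\rceil-1\}$. In particular, if $N=1$, then*
$$
\tfrac12LK\,m(m-2)\le\underline C\le\overline C\le\tfrac12LK\,m^2.\tag{11}
$$
*The lower bounds hold for $\phi_n(R)=LR$ and channels that do not depend on the transmitter's actions.*

*Proof.* See Appendix C.

*Remark 6.* Thus every $O(\log T)$ guarantee must be linear in $K$. The price of power is also essential: when $\gamma\ge M$, power is cheap relative to the rate it can buy, and the factor $M^2$ returns.

## V. Conclusions

In online MIMO power control, the coefficient of $\log T$ in the minimax regret is governed by the number of directions in which transmission can pay for itself. Additional antennas cost nothing at a fixed total channel gain. The same independence of the array size is attainable in polynomial time from gradient feedback.

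Our results assume exact feedback, so they do not replace the noisy-gradient guarantee of [1]. The constant in (9) is large, and we have not simulated either policy. The sharp constant for $N>1$ remains open.

## Appendix: Technical Proofs

### A. The case of channel feedback

Fix $n$ and $k$, and put $f(W)=\exp(U_{n,k}(WW^\dagger)/\kappa)$. This function has polynomial growth, so the integrals in (5) converge and can be differentiated in $\tau$.

By the Cauchy–Binet formula, $\det(I+HWW^\dagger H^\dagger)$ is the sum of the squared moduli of the maximal minors of $[\,I\ \ HW\,]$. These minors are holomorphic in $W$. The logarithm of such a sum is plurisubharmonic, that is, subharmonic on every complex line. This property survives nonnegative combinations and exponentiation [17]. Circular means of subharmonic functions increase with the radius, so for all $W_0,W_1$,
$$
\rho\mapsto\frac1{2\pi}\int_0^{2\pi}f(W_0+\rho e^{i\theta}W_1)\,d\theta\quad\text{is nondecreasing on }[0,\infty).\tag{12}
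$$

**Lemma 4.** *For all $n\ge0$ and $\tau>0$:*

*(a) $\bar Q_{n,k}(\tau)\succeq\varepsilon_{n,k}(\tau)I$.*

*(b) $\Phi_n$ is nonnegative, nonincreasing and convex, and $-\Phi_n'=\sum_k\big[\operatorname{tr}\bar Q_{n,k}-(M-m)\varepsilon_{n,k}\big]$.*

*(c) $\Phi_{n+1}(\tau)-\Phi_n(\tau)\le\lambda_{n+1}\sum_kR_{n+1,k}(\bar Q_{n,k}(\tau))$.*

*Proof.* (a) Fix $j$ and a unit vector $u$. Under $\nu_{j,\tau}$, the entries $z_1,\dots,z_j$ of $u^\dagger W$ and the matrix $(I-uu^\dagger)W$ are independent. Condition on all of them except $z_i$. By (12), the average of $f$ over the phase of $z_i$ is nondecreasing in $|z_i|$. Two nondecreasing functions of one random variable have nonnegative covariance, so
$$
\int|z_i|^2f\,d\nu_{j,\tau}\ge\frac\kappa\tau\int f\,d\nu_{j,\tau}.
$$
Sum over $i$, multiply by $\tau^{-jm}/Z_{n,k}(\tau)$, and sum over $j$.

(b) The term $j=0$ in (5) equals $1$, so $\Phi_n\ge0$. The $j$th term equals $\tau^{-jm}\int f(\tau^{-1/2}W)\,d\nu_{j,1}$. For $x\ge0$, the function $\log(1+x/\tau)$ is convex and nonincreasing in $\tau$. Hence $\tau^{-jm}f(\tau^{-1/2}W)$ is log-convex and nonincreasing. Sums and integrals preserve both properties. The formula for $\Phi_n'$ follows by differentiating the weighted density, which is proportional to $\tau^{j(M-m)}e^{-\tau\|W\|_F^2/\kappa}$.

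(c) Let $Y=H_{n+1,k}WW^\dagger H_{n+1,k}^\dagger$, with eigenvalues $x_1\ge x_2\ge\cdots$. At most $r$ of them are nonzero. Concavity of the geometric mean gives
$$
\mathbb E\det(I+Y)^{1/r}\le\prod_i(1+\mathbb Ex_i)^{1/r}\le\det(I+\mathbb EY)^{1/r}.
$$
For the second inequality, note that sums of leading eigenvalues are convex functions of the matrix. So the vector $(\mathbb Ex_i)_i$ majorizes the spectrum of $\mathbb EY$, and $\sum_i\log(1+x_i)$ is Schur-concave. Since $\lambda_{n+1}/\kappa\le1/r$, Jensen's inequality now yields
$$
\frac{Z_{n+1,k}}{Z_{n,k}}=\mathbb E\det(I+Y)^{\lambda_{n+1}/\kappa}\le\det(I+\mathbb EY)^{\lambda_{n+1}/\kappa}.\qquad\blacksquare
$$

**Lemma 5.** *Let $\tau\ge T\ge1$ and $J_\tau(Q)=U_{T,k}(Q)-\tau\operatorname{tr}Q$.*

*(a) If $Q\succeq0$ maximizes $J_\tau$ over $\{Q':0\preceq Q'\preceq Q\}$, then $\operatorname{rank}Q\le\gamma T/\tau$ and $\operatorname{tr}Q\le\kappa$.*

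*(b) $\displaystyle\kappa\log Z_{T,k}(\tau)\ge\max_{Q\succeq0}J_\tau(Q)-\tfrac12\kappa m^2\log(e^2r\gamma^2T)$.*

*Proof.* (a) Let $\Pi$ be the projection onto the range of $Q$, and write $G_s=G_{s,k}(Q)$. The directions $-\Pi$ and $-Q$ are admissible, so
$$
\tau\operatorname{rank}Q\le\sum_s\lambda_s\operatorname{tr}(G_s\Pi),\qquad \tau\operatorname{tr}Q\le\sum_s\lambda_s\operatorname{tr}(G_sQ).
$$
By (3), the first sum is at most $\gamma T$. Hence $\operatorname{rank}Q\le\lfloor m\rfloor$, and the second sum is at most $TLr$.

(b) A maximizer $Q^*$ exists because $U_{T,k}$ grows logarithmically. Let $v=J_\tau(Q^*)$, and let $j$, $\Pi$ and $G_s$ be its rank, range projection and gradients. By (a), $j\le\lfloor m\rfloor$ and $j\tau\le\gamma T$. If $j=0$, then $v=0$ and $Z_{T,k}\ge1$, so the claim holds. Assume $j\ge1$.

Optimality gives $\sum_s\lambda_s\Pi G_s\Pi=\tau\Pi$. Let $E=\Pi E\Pi\succeq0$. We have $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\operatorname{tr}(G_sEG_sE)\le(\gamma/L)\operatorname{tr}(G_sE^2)$. Therefore
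$$
J_\tau(Q^*+E)=v+\sum_s\lambda_s\log\det(I+G_s^{1/2}EG_s^{1/2})-\tau\operatorname{tr}E\ \ge\ v-\frac{\gamma\tau}{2L}\operatorname{tr}E^2.\tag{13}
$$

Take $n=T$ in the definition of $f$. Under $\nu_{j,\tau}$, the matrix $(I-\Pi)W$ is independent of $\Pi W$ and invariant under a common phase rotation. Thus (12) gives $\int f(W)\,d\nu_{j,\tau}\ge\int f(\Pi W)\,d\nu_{j,\tau}$.

On the range of $\Pi$, the matrix $\Pi WW^\dagger\Pi$ is complex Wishart of size $j$ with $j$ degrees of freedom. Its density on the positive semidefinite cone is
$$
w_\tau(Q)=c_j(\tau/\kappa)^{j^2}e^{-\tau\operatorname{tr}Q/\kappa},
$$
where $c_j$ depends only on $j$ [18]. Also, $\int\operatorname{tr}(Q^2)\,w_\tau(Q)\,dQ=2j^3(\kappa/\tau)^2$.

Restrict the integral to $Q=Q^*+E$ with $E\succeq0$. For any $t>0$ we have $c_j(\tau/\kappa)^{j^2}\ge(\tau/t)^{j^2}w_t(E)$. By (13) and Jensen's inequality,
$$
\int f\,d\nu_{j,\tau}\ge e^{v/\kappa}\Big(\frac\tau t\Big)^{j^2}\int e^{-\gamma\tau\operatorname{tr}E^2/(2L\kappa)}\,w_t(E)\,dE
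\ge e^{v/\kappa}\Big(\frac\tau t\Big)^{j^2}e^{-\gamma\tau rj^3/t^2}.
$$
Choose $t^2=\gamma\tau rj$ and include the weight $\tau^{-jm}$. This gives
$$
\log Z_{T,k}(\tau)\ge\frac v\kappa-\Big(jm-\frac{j^2}2\Big)\log\tau-\frac{j^2}2\log(e^2\gamma rj).
$$
Both logarithms are nonnegative, and both coefficients are at most $m^2/2$. The claim follows from $j\tau\le\gamma T$. ∎

*Proof of Theorem 1.* By Lemma 4(b), $-\Phi_{n-1}'(\tau)$ decreases continuously to $0$ as $\tau\to\infty$. Hence $\tau_n$ exists, and $p_n=-\Phi_{n-1}'(\tau_n)$ satisfies
$$
p_n\le\bar P,\qquad(\tau_n-n)(\bar P-p_n)=0.\tag{14}
$$
Write $\bar Q=\operatorname{diag}(\bar Q_{n-1,k}(\tau_n))$. Let $e_n=\gamma\sum_k\varepsilon_{n-1,k}(\tau_n)$ if $M>\gamma$, and let $e_n=0$ otherwise. Lemma 4(a) gives $Q(n)\succeq0$, and Lemma 4(b) gives $p_n=\operatorname{tr}Q(n)+e_n$. So $Q(n)\in\mathcal X$. Concavity of the rate and (3) give $\lambda_nR_n(\bar Q)\le\lambda_nR_n(Q(n))+e_n$.

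Consider the potential
$$
\Psi_n=\inf_{\tau>n}\big\{\Phi_n(\tau)+(\tau-n)\bar P\big\}.
$$
For $\tau>n-1$, convexity of $\Phi_{n-1}$ and (14) imply
$$
\begin{aligned}
\Phi_{n-1}(\tau)+(\tau-n+1)\bar P
&\ge\Phi_{n-1}(\tau_n)+p_n(\tau_n-n+1)+(\bar P-p_n)(\tau-n+1)\\
&\ge\Phi_{n-1}(\tau_n)+(\tau_n-n)\bar P+p_n.
\end{aligned}
$$
Also, $\Psi_n\le\Phi_n(\tau_n)+(\tau_n-n)\bar P$. Combining these with Lemma 4(c), we obtain
$$
\Psi_n-\Psi_{n-1}\le\lambda_nR_n(\bar Q)-p_n\le\lambda_nR_n(Q(n))-\operatorname{tr}Q(n).\tag{15}
$$

Let $Q^\circ$ maximize $\sum_{n\le T}[\lambda_nR_n(Q)-\operatorname{tr}Q]$ over $\mathcal X$, and let $v^\circ$ be the maximum. By (4) and (15), $\operatorname{Reg}(T)\le v^\circ-\Psi_T+\Psi_0$.

Each block of $Q^\circ$ satisfies the hypothesis of Lemma 5(a) with $\tau=T$, so $\operatorname{tr}Q^\circ\le\bar P$. For $\tau>T$, Lemma 5(b) then gives
$$
\Phi_T(\tau)+(\tau-T)\bar P\ge v^\circ+(\tau-T)(\bar P-\operatorname{tr}Q^\circ)-\tfrac12K\kappa m^2\log(e^2r\gamma^2T).
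$$
Hence $v^\circ-\Psi_T\le\frac12K\kappa m^2\log(e^2r\gamma^2T)$. Finally,
$$
\Psi_0\le\Phi_0(1)+\bar P\le K\kappa\big(\log(1+m)+1\big)\le2K\kappa m^2.
$$
Since $r\le\gamma$, these estimates add up to (6). ∎

### B. The case of gradient feedback

We work in the units of Section III-B, on one subcarrier unless stated otherwise. Assume $\tau\ge\max\{n,2\beta\gamma\}$, so that $\varepsilon\gamma\le\frac12$. By (3), $\operatorname{tr}(A_sQ(s))\le\frac12$. Thus, for $Q\succeq0$,
$$
y_s(Q)\ge\tfrac12+\operatorname{tr}(A_sQ),\qquad\operatorname{tr}B_s\le1.\tag{16}
$$

On $\mathbb C^{M\times M}$ with the Frobenius inner product, define the operators
$$
\mathcal BE=\beta^{-1}\sum_{s\le n}B_s\operatorname{tr}(B_sE),\qquad\mathcal D=\mathcal B(\mathrm{Id}+\mathcal B)^{-1}.
$$
Then $\mathcal V_{n,\tau}(Q)=\frac12\log\det(\mathrm{Id}+\mathcal B)$. Write $\operatorname{Tr}$ for the trace of such an operator, and $\mathcal L_Y,\mathcal R_Y$ for left and right multiplication by a Hermitian matrix $Y$. The map $E\mapsto E^\dagger$ commutes with $\mathcal B$ and exchanges $\mathcal L_Y$ with $\mathcal R_Y$. We may therefore define $D\succeq0$ and $\sigma_s$ by
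$$
\operatorname{tr}(DY)=\operatorname{Tr}(\mathcal D\mathcal L_Y)=\operatorname{Tr}(\mathcal D\mathcal R_Y),\qquad
\sigma_s=\beta^{-1}\langle B_s,(\mathrm{Id}+\mathcal B)^{-1}B_s\rangle\in[0,\beta^{-1}].
$$

**Lemma 6.** *For $Q,Q'\succeq0$, put $\Omega=\log\big(X^{-1/2}(Q'+\varepsilon I)X^{-1/2}\big)$ and $z_s=\log(y_s(Q')/y_s(Q))$. With $X$, $D$ and $\sigma_s$ evaluated at $Q$,*
$$
\mathcal V_{n,\tau}(Q')\ge\mathcal V_{n,\tau}(Q)+\operatorname{tr}(D\Omega)-\sum_s\sigma_sz_s,\tag{17}
$$
$$
\nabla F_{n,\tau}(Q)=\tau I-\sum_s(1+8\sigma_s)\frac{A_s}{y_s(Q)}-X^{-1/2}(\beta I-8D)X^{-1/2}.\tag{18}
$$

*Proof.* Work in an eigenbasis of $\Omega$, with eigenvalues $\omega_i$. Let $C(u)$ be the $M^2\times n$ matrix with entries
$$
C(u)_{(i,i'),s}=\beta^{-1/2}e^{u(\omega_i+\omega_{i'})/2-uz_s}(B_s)_{ii'},
$$
and put $h(u)=\frac12\log\det(I+C(u)^\dagger C(u))$. Then $h(0)=\mathcal V_{n,\tau}(Q)$ and $h(1)=\mathcal V_{n,\tau}(Q')$.

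The determinant is the sum of the squared moduli of all minors of $C(u)$, including the empty minor. Each term is a nonnegative multiple of an exponential in $u$, so $h$ is convex. Moreover,
$$
h'(0)=\tfrac12\operatorname{Tr}\big(\mathcal D(\mathcal L_\Omega+\mathcal R_\Omega)\big)-\sum_s\sigma_sz_s,
$$
which proves (17). The argument applies to all Hermitian $Q'$ near $Q$, and equality holds at $Q'=Q$. The two sides of (17) therefore have the same gradient there, which gives (18). ∎

**Lemma 7.** *If $Q\succeq0$ has at most $5\gamma$ eigenvalues larger than $\varepsilon$, then*
$$
\|D\|\le9\gamma,\qquad\operatorname{Tr}\mathcal D\le69\gamma^2,\qquad2\mathcal V_{n,\tau}(Q)\le25\gamma^2\log(1+n/\beta)+44\gamma^2.
$$

*Proof.* Let $\Pi$ project onto the eigenvectors of those eigenvalues. Put $\Pi'=I-\Pi$ and $S=\beta^{-1}\sum_sB_s$. On the range of $\Pi'$ we have $X\preceq2\varepsilon I$, so (16) gives $\operatorname{tr}(\Pi'S)\le4\varepsilon\gamma n/\beta\le4\gamma$.

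By Cauchy–Schwarz and (16), $|\operatorname{tr}(B_sE)|^2\le\operatorname{tr}(E^\dagger B_sE)$. Hence $\mathcal B\preceq\mathcal L_S$. Since $x/(1+x)$ is operator monotone, $\mathcal D\preceq\mathcal L_{S(I+S)^{-1}}$. For a unit vector $u$, it follows that
$$
u^\dagger Du=\operatorname{Tr}(\mathcal D\mathcal R_{uu^\dagger})\le\operatorname{tr}[S(I+S)^{-1}]\le\operatorname{rank}\Pi+\operatorname{tr}(\Pi'S)\le9\gamma.
$$

Now split $\mathbb C^{M\times M}$ into four blocks according to $\Pi$ and $\Pi'$.

- The block $\Pi E\Pi$ has dimension at most $25\gamma^2$.
- On the block $\Pi'E\Pi$, the trace of $\mathcal B$ is at most $\operatorname{tr}(\Pi'S)\operatorname{rank}\Pi\le20\gamma^2$. By symmetry, the same holds on $\Pi E\Pi'$.
- On the block $\Pi'E\Pi'$, the trace of $\mathcal B$ is $\beta^{-1}\sum_s\|\Pi'B_s\Pi'\|_F^2\le\operatorname{tr}(\Pi'S)\le4\gamma$.

So $\mathcal B$ has trace at most $44\gamma^2$ outside the first block. The bound on $\operatorname{Tr}\mathcal D$ follows from $\mathcal D\preceq\mathrm{Id}$ and $\mathcal D\preceq\mathcal B$. The last bound follows from $\|\mathcal B\|\le n/\beta$ and Fischer's inequality, which bounds a positive definite determinant by the product of the determinants of its diagonal blocks. ∎

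*Proof of Theorem 2.* In Steps 1–3, let $Q$ be one block of $Q(n)$ and let $\tau=\tau_n$. The objects $\mathcal B$, $\mathcal D$ and $D$ are formed from the first $n-1$ observations.

*Step 1: the transmitted profile has small effective rank.* Put $J=QX^{-1}$, so that $\tau I-\beta X^{-1}=\tau J$. By (16), (18) and $8\sigma_s\le\frac1{32}$,
$$
\nabla F_{n-1,\tau}(Q)\succeq\tau J-\tfrac{33}{16}\sum_{s<n}A_s.
$$
Let $\xi=\varepsilon/(4M)$, and let $\Xi$ be $Q$ with its eigenvalues truncated at $\xi$. Apply (8) with this block replaced by $Q-\Xi$ and the other blocks unchanged. This gives
$$
\frac{\operatorname{tr}(J\Xi)}{\xi}\le\frac{33}{16}\gamma+\frac4\beta.
$$
The eigenvalues of $Q$ below $\xi$ contribute at most $\frac14$ to $\operatorname{tr}J$, and the others contribute at most $\operatorname{tr}(J\Xi)/\xi$. Hence $\operatorname{tr}J\le\frac52\gamma$. Each eigenvalue of $Q$ above $\varepsilon$ contributes more than $\frac12$, so Lemma 7 applies. In particular, $8D\preceq\frac12\beta I$.

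*Step 2: adding an observation.* We claim that, for every $Q'\succeq0$,
$$
F_{n,\tau}(Q')\ge F_{n-1,\tau}(Q)+\langle\nabla F_{n-1,\tau}(Q),Q'-Q\rangle.\tag{19}
$$

The function $g(Q')=-\sum_{s<n}\log y_s(Q')-\beta\log\det(Q'+\varepsilon I)$ is self-concordant. Write $\|\cdot\|_{Q}$ for the norm defined by $\nabla^2g(Q)$ and $\|\cdot\|^*_{Q}$ for its dual, and put $\rho=\|Q'-Q\|_Q$. We use two standard facts [19, Thms. 4.1.6–4.1.7]:

- The Bregman divergence $g(Q')-g(Q)-\langle\nabla g(Q),Q'-Q\rangle$ is at least $\rho-\log(1+\rho)$, which is at least $\rho^2/(2+2\rho)$.
- If $\rho<1$, then $\|\cdot\|^*_{Q'}\ge(1-\rho)\|\cdot\|^*_Q$.

By Lemma 6, $F_{n-1,\tau}(Q')$ exceeds the right side of (19) by at least
$$
\sum_{s<n}(1+8\sigma_s)(e^{z_s}-1-z_s)+\operatorname{tr}\big[(\beta I-8D)(e^\Omega-I-\Omega)\big].
$$
By Step 1, this is at least half the Bregman divergence of $g$, hence at least $\rho^2/(4+4\rho)$.

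In the coordinates $X^{-1/2}EX^{-1/2}$, the Hessian $\nabla^2g(Q)$ is $\beta(\mathrm{Id}+\mathcal B)$, and the analogous statement holds at $Q'$. The rank-one determinant formula therefore gives
$$
F_{n,\tau}(Q')-F_{n-1,\tau}(Q')=-\log y_n(Q')+4\log\Big(1+\big(\|A_n\|^*_{Q'}/y_n(Q')\big)^2\Big).\tag{20}
$$
Put $a=\|A_n\|_Q^*$. Since $y_n(Q)=1$, we have $a\le\beta^{-1/2}\le\frac1{16}$ by (16), and $y_n(Q')\le1+a\rho$.

If $\rho\ge\frac13$, then $\rho^2/(4+4\rho)\ge\rho/16\ge a\rho\ge\log y_n(Q')$, and (19) follows.

If $\rho<\frac13$, then
$$
\log y_n(Q')-\frac{\rho^2}{4+4\rho}\le a\rho-\frac3{16}\rho^2\le\frac43a^2.
$$
The last term of (20) is at least $4\log\big(1+(\frac23\cdot\frac{48}{49})^2a^2\big)\ge\frac85a^2$. So (19) holds in this case too.

*Step 3: increasing $\tau$.* We compare $F_{n-1,\tau}(Q)$ with $F_{n-1,\tau-1}(Q)$, noting that $\tau-1\ge n$. For an eigenvalue $q$ of $Q$,
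$$
\log\frac{\beta+\tau q}{\beta+(\tau-1)q}\le\frac1{\tau-1}\cdot\frac q{q+\varepsilon}.
$$
Thus the third term of (7) decreases by at most $\beta\operatorname{tr}J/n\le640\gamma^2/n$.

For Hermitian $C$, the quantity $\operatorname{tr}(XCXC)$ is nondecreasing in $X\succeq0$. Also, $Q+\frac\beta{\tau-1}I\preceq\frac\tau{\tau-1}X$. Hence replacing $\tau$ by $\tau-1$ increases the Gram matrix in (7) by at most the factor $c=(\tau/(\tau-1))^2\le1+3/n$ in the semidefinite order. By Lemma 7,
$$
8\big(\mathcal V_{n-1,\tau-1}(Q)-\mathcal V_{n-1,\tau}(Q)\big)\le4(c-1)\operatorname{Tr}\mathcal D\le828\gamma^2/n.
$$
Consequently,
$$
F_{n-1,\tau}(Q)\ge F_{n-1,\tau-1}(Q)+\operatorname{tr}Q-1468\gamma^2/n.\tag{21}
$$

*Step 4: summation.* Let $\mu_n=\min_{\mathcal X}\mathbf F_{n,\tau_n}$. Then $\mu_0=0$, because $\log(1+x)\le x$. Summing (19) and (21) over the subcarriers and using (8), we get $\mu_n\ge\mu_{n-1}+\operatorname{tr}Q(n)-1469K\gamma^2/n$. Therefore
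$$
\sum_{n\le T}\operatorname{tr}Q(n)\le\mu_T+1469K\gamma^2(1+\log T).\tag{22}
$$

For any $Q\in\mathcal X$, we can write
$$
R_{n,k}(Q_k)-R_{n,k}(Q_k(n))=\sum_{i\le\min\{M,N\}}\log(1+x_i),
$$
where the $x_i>-1$ include all nonzero eigenvalues of $G_{n,k}(Q_k(n))(Q_k-Q_k(n))$. Since $\lambda_n\min\{M,N\}\le1$, concavity of the logarithm gives
$$
\lambda_n\sum_i\log(1+x_i)\le\log\Big(1+\lambda_n\sum_ix_i\Big)=\log y_{n,k}(Q_k).
$$
By (4), it follows that $\operatorname{Reg}(T)\le\sum_n\operatorname{tr}Q(n)-\mu^\circ$, where
$$
\mu^\circ=\min_{Q\in\mathcal X}\Big\{T\operatorname{tr}Q-\sum_{n,k}\log y_{n,k}(Q_k)\Big\}.
$$

Let $Q^\circ$ attain this minimum. The argument of Lemma 5(a), with (16) in place of (3), shows that each block of $Q^\circ$ has rank at most $2\gamma$ and trace at most $1$. Lemma 7 then gives
$$
\mu_T\le\mathbf F_{T,\tau_T}(Q^\circ)\le\mu^\circ+K\gamma^2\big(512+100\log(1+T/\beta)+176\big).
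$$
With (22), this yields $\operatorname{Reg}(T)\le2300K\gamma^2(1+\log T)$. Multiplying by $2L\min\{M,N\}$ restores the units and proves (9).

*Step 5: running time.* We have $\operatorname{tr}(B_sB_{s'})=\operatorname{tr}(XA_sXA_{s'})/(y_sy_{s'})$ and $y_s\ge\frac12$. Both determinants in (7) are taken of matrices $\succeq I$. Hence $\mathbf F_{n-1,\tau_n}$ and its first two derivatives are bounded on $\mathcal X$ by a polynomial in the stated parameters.

For a smooth, possibly nonconvex function on a compact convex set, the Frank–Wolfe method reduces the left side of (8) to at most $\delta$, uniformly in $Q'$, within $O(C^2/\delta^2)$ iterations [20]. Here $C$ bounds the range of the function and its curvature constant. Each iteration needs one gradient and one linear minimization over $\mathcal X$, which is an extreme-eigenvector computation. ∎

### C. The lower bounds

Choose units with $L=1$, and take $\phi_n(R)=R$. A *design* in dimension $d\le M$ is a finite family of probabilities $p_i>0$ and $d\times d$ matrices $G_i\succeq0$ such that
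$$
\sum_ip_i=1,\qquad\sum_ip_iG_i=I,\qquad\operatorname{rank}G_i\le N,\qquad\operatorname{tr}G_i<\gamma.
$$
For Hermitian $X$, put $\mathcal A(X)=\sum_ip_i\operatorname{tr}(G_iXG_iX)$. If $\mathcal A$ is positive definite, let $\|\cdot\|_*$ be the norm dual to $\sqrt{\mathcal A}$, and put
$$
\Delta=\sum_ip_i\|G_i-I\|_*^2.
$$
The next lemma follows the stochastic approach to regret lower bounds of [21].

**Lemma 8.** *Every design with $\mathcal A$ positive definite satisfies $\underline C\ge K\Delta/2$.*

*Proof.* We may assume $\Delta>0$. Choose $q>0$ so small that $Kdq<P$ and each $G_i(I-qG_i)^{-1}$ is positive semidefinite with trace at most $\gamma$. Let $H_i$ be a channel on the first $d$ antennas such that $H_i^\dagger H_i$ is this matrix. Power on the other antennas only adds to the loss.

For $d\times d$ matrices $Q\succeq0$ and probability vectors $\pi$, put
$$
\ell^i(Q)=\operatorname{tr}Q-\log\det(I+H_iQH_i^\dagger),\qquad\Lambda(\pi)=\min_{Q\succeq0}\sum_i\pi_i\ell^i(Q).
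$$
At $Q=qI$ we have $\nabla\ell^i=I-G_i$. So $\sum_ip_i\ell^i$ has zero gradient there, and its Hessian is $\mathcal A$. By the implicit function theorem, for $\pi$ near $p$ there is a smooth minimizer $Q_\pi\succ0$ with $\operatorname{tr}Q_\pi<P/K$. Moreover, $\Lambda$ is $C^2$ near $p$, and
$$
\nabla^2\Lambda(p)[e_i-p,\,e_i-p]=-\|G_i-I\|_*^2,\tag{23}
$$
where $e_i$ is the $i$th unit vector.

Run an independent Pólya urn on each subcarrier. Start from $\pi_0=p$. At epoch $n$, use the channel $H_{i_n}$ with $i_n\sim\pi_{n-1}$, and set
$$
\pi_n=\pi_{n-1}+\frac{e_{i_n}-\pi_{n-1}}{n_0+n}.
$$
Freeze $\pi_n$ when it first leaves the ball of radius $\rho$ around $p$. Let $\varsigma$ be the minimum of that time and $T$.

Fix $\eta\in(0,\min\{1,\Delta/2\})$. Choose $\rho$ small and then $n_0$ large, so that all the $\pi_n$ stay in the neighborhood above. By Taylor's formula and (23), we may also ensure that
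$$
\mathbb E\big[\Lambda(\pi_{n-1})-\Lambda(\pi_n)\mid\text{past}\big]\ge\frac{\Delta/2-\eta}{(n_0+n)^2}\qquad\text{on }\{n\le\varsigma\}.\tag{24}
$$
The process $\pi_n$ is a martingale with $\mathbb E\|\pi_n-p\|^2\le2/n_0$. By Doob's inequality, the probability of ever freezing is at most $2/(n_0\rho^2)$, which is below $\eta$ for large $n_0$.

At epoch $n$, every policy has conditional expected loss at least $\Lambda(\pi_{n-1})$ on this subcarrier. Compare it with the block $Q_{\pi_\varsigma}$, which is feasible simultaneously on all subcarriers. After time $\varsigma$, this block has conditional expected loss $\Lambda(\pi_\varsigma)$ per epoch, so those epochs contribute nonnegative expected regret. Up to time $\varsigma$, the identity $(n_0+\varsigma)\pi_\varsigma=n_0p+\sum_{n\le\varsigma}e_{i_n}$ bounds its total loss by $(n_0+\varsigma)\Lambda(\pi_\varsigma)-n_0\Lambda(p)$.

By telescoping and (24), the expected regret per subcarrier is at least
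$$
\mathbb E\sum_{n\le\varsigma}(n_0+n)\big[\Lambda(\pi_{n-1})-\Lambda(\pi_n)\big]\ge(1-\eta)\Big(\frac\Delta2-\eta\Big)\sum_{n\le T}\frac1{n_0+n}.
$$
Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 1. For the lower bounds, let $d=\min\{M,\lceil\gamma\rceil-1\}$ and fix $\gamma'\in(d,\gamma)$. Note that $d\ge m-1$ and $d\ge m/2$.

*Step 1: rank-one channels.* Choose vectors $u_1,\dots,u_{d^2}$ such that the matrices $u_iu_i^\dagger$ form a basis of the Hermitian matrices. After a congruence, we may assume $\sum_iu_iu_i^\dagger=I$. Put $p_i=\|u_i\|^2/\gamma'$ and $G_i=u_iu_i^\dagger/p_i$. Give the remaining probability $1-d/\gamma'$ to $G_0=0$.

For this design, $\mathcal A(X)=\sum_ip_i(\operatorname{tr}G_iX)^2$. So $\mathcal A$ is positive definite, and the matrices $\sqrt{p_i}\,G_i$ with $i\ge1$ are orthonormal for $\|\cdot\|_*$. Hence
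$$
\Delta=\sum_ip_i\|G_i\|_*^2-\|I\|_*^2=d^2-d/\gamma'.
$$
Letting $\gamma'\uparrow\gamma$ in Lemma 8 gives $\underline C\ge\frac K2(d^2-d/\gamma)$. This implies (11), because $d^2-d/\gamma\ge(m-1)^2-1$. It also implies (10) when $d=1$, because then $rm^2\le8$ and $1-1/\gamma\ge\frac12$.

*Step 2: channels of higher rank.* Let $d\ge2$ and $b=\lfloor d/2\rfloor$. We work in dimension $2b$. Identify a real $b\times b$ matrix $Y$ with the polynomial $Y(x,y)=w(x)^\top Yw(y)$, where $w(x)=(1,x,\dots,x^{b-1})^\top$.

For $0\le j<b$ and $z\in\{1,\dots,b-j\}$, let $l_{j,z}$ be the Lagrange polynomial on the nodes $1,\dots,b-j$ that equals $1$ at $z$. Define
$$
Y_{j,z}(x,y)=(x-y)^j\,l_{j,z}(x),\qquad X_{j,z}=\begin{pmatrix}0&Y_{j,z}\\Y_{j,z}^\top&0\end{pmatrix}.
$$
Put $r_j=\min\{N,j+1\}$. The kernel $(x-y)^j$ has rank $j+1$. So there are real numbers $a_u,a'_v$, with $u,v\le r_j$ and depending on $j$, such that $\Theta_j=[(a_u-a_v')^j]_{u,v}$ is invertible.

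For $\delta\in(0,1)$, put $\delta_j=\delta^{\,b-j}$. Let $E_{j,z}$ and $E'_{j,z}$ be the $r_j\times b$ matrices with rows $w(z+\delta_ja_u)^\top$ and $w(z+\delta_ja'_v)^\top$, respectively. Define
$$
C_{j,z}^\pm=\big[\,E_{j,z}\ \ \pm\Theta_j^{-\top}E_{j,z}'\,\big],\qquad G_{j,z}^\pm=c\,(C_{j,z}^\pm)^\top C_{j,z}^\pm,\qquad p_{j,z}^\pm=c\,\delta^{j^2}.
$$
Choose $c>0$, independently of $\delta$, so that these matrices have trace at most $1$ and total probability less than $1-2b/\gamma'$.

The weighted sum of these matrices is block diagonal, since the signs cancel, and it is $\prec I$. Write its difference from $I$ as $\sum_ls_lv_lv_l^\dagger$, with orthonormal eigenvectors $v_l$ each lying in one block. Add the matrices $\gamma'v_lv_l^\dagger$ with probabilities $s_l/\gamma'$, and give the remaining probability to $0$. This is a design. The added matrices contribute nothing to $\mathcal A(X_{j,z})$, because $v_l^\dagger X_{j,z}v_l=0$.

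The $(u,v)$ entry of $E_{i,z'}Y_{j,z}(E'_{i,z'})^\top$ is $\delta_i^{\,j}(a_u-a'_v)^j\,l_{j,z}(z'+\delta_ia_u)$, where $a_u,a'_v$ are the numbers chosen for level $i$. Hence, as $\delta\to0$,
$$
C^\pm_{i,z'}X_{j,z}(C^\pm_{i,z'})^\top=
\begin{cases}
\pm2\delta_j^{\,j}\,\big(\mathbf 1_{\{z'=z\}}I+O(\delta)\big),&i=j,\\
O(\delta_i^{\,j}),&i\ne j.
\end{cases}
$$
Level $i$ therefore contributes $O(\delta^{\,i^2+2j(b-i)})$ to $\mathcal A(X_{j,z})$. The exponent equals $(i-j)^2+2jb-j^2$, so it is uniquely minimized at $i=j$. Since $\operatorname{tr}X_{j,z}=0$, we obtain
$$
\mathcal A(X_{j,z})=(8+o(1))\,c^3r_j\,\delta^{j^2}\delta_j^{2j},\qquad
\big(\operatorname{tr}[(G_{j,z}^\pm-I)X_{j,z}]\big)^2=(4+o(1))\,c^2r_j^2\,\delta_j^{2j}.\tag{25}
$$

To make $\mathcal A$ positive definite, mix this design with the design of Step 1 in dimension $2b$. Give the latter a weight so small, depending on $\delta$, that (25) still holds. The inequality $\|G-I\|_*^2\ge(\operatorname{tr}[(G-I)X])^2/\mathcal A(X)$ then shows that each $G^\pm_{j,z}$ contributes at least $r_j/2-o(1)$ to $\Delta$. Therefore
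$$
\Delta+o(1)\ge\sum_{j<b}(b-j)r_j\ge\frac{\min\{N,b\}}b\sum_{j<b}(b-j)(j+1)=\frac{\min\{N,b\}(b+1)(b+2)}6.
$$
Finally, $b\ge d/3\ge m/6$ and $b+1\ge d/2\ge m/4$. So the right side is at least $rm^2/576$. Lemma 8 gives $\underline C\ge Krm^2/1152$, and restoring the factor $L$ proves (10). ∎
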